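# Generalized Smooth Stochastic Variational Inequalities with Exponentially Stable Dynamics: The Price of Giving Up Quasi Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for non-monotone stochastic variational inequalities usually rest on a sign condition such as quasi sharpness. We assume instead that the continuous-time dynamics converge exponentially to a unique solution, with rate $\mu$ and overshoot constant $C$. Without constraints, quadratic quasi sharpness is exactly the case $C=1$. The operator is $\alpha$-symmetric with local Lipschitz constant at most $L$ at the solution, and the noise has variance at most $\sigma^2$. As $\varepsilon\to0$, order $\sigma^2/(\mu^2\varepsilon^2)$ samples still suffice for accuracy $\varepsilon$, and we determine how the minimax constant in front grows with $\kappa=L/\mu$.

In unrestricted dimension the constant is $C^{\kappa}$ without constraints and $C^{2\kappa}$ with convex constraints, up to a factor $O(\kappa(1+\kappa\log C))$. The stochastic projection method attains both bounds. For every fixed dimension $m\ge2$ and fixed $C>1$, the constant on $\mathbb R^m$ is $\exp(\Theta(\sqrt\kappa))$ as $\kappa\to\infty$. This smaller value is attained by a search procedure that we do not claim is computationally efficient. The clipped projection and Korpelevich methods cannot attain it with any stepsizes.

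## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex. In a stochastic variational inequality (SVI) we seek $u^*\in U$ with
$$\langle F(u^*),u-u^*\rangle\ge0\qquad\text{for all }u\in U,$$
and we observe $F(u)=\mathbb E[\Phi(u,\xi)]$ only through samples. The operators of adversarial and multi-agent learning need be neither monotone nor Lipschitz.

Vankov, Nedić and Sankar (2025) address both difficulties. They analyze clipped projection and Korpelevich methods for $\alpha$-symmetric, $p$-quasi sharp operators, and state an $O(1/k)$ mean-square rate for $p=2$ and $\alpha\le1/2$. For a unique solution, their condition with $p=2$ reads
$$\langle F(u),u-u^*\rangle\ge\mu\|u-u^*\|^2. \tag{1}$$
They single out the sign of this inner product as essential to their proofs, and they propose weakening it.

Condition (1) has a dynamical meaning. On $\mathbb R^m$ it holds if and only if every solution of $\dot x=-F(x)$ satisfies
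$$\|x(t)-u^*\|\le Ce^{-\mu t}\|x(0)-u^*\|\qquad\text{for all }t\ge0 \tag{2}$$
with $C=1$. Allowing $C>1$ gives global exponential stability, a standard hypothesis in control and stochastic approximation. It imposes no sign condition. For example, the game with losses $\frac12(x-3\sin z)^2$ and $\frac12z^2$ has operator $(x-3\sin z,\,z)$. This operator satisfies (2) with $C=4$ and $\mu=1/2$, although the inner product in (1) takes negative values arbitrarily close to the solution.

We therefore ask: *if the noiseless dynamics converge quickly, how many samples does it take to find their limit?*

For an affine operator with matrix $A$, (2) gives $\|A^{-1}\|\le C/\mu$, which suggests a loss of only $C^2$. For nonlinear operators we show that the loss is far larger, for every algorithm, and that it depends on the dimension and on the constraints.

### 1.1 Related work

**Sign conditions and generalized smoothness.** Loizou et al. (2021) study SVIs under (1). Diakonikolas et al. (2021) introduce the weak Minty condition, for which Alacaoglu and Kim (2026) give recent stochastic results. Generalized smoothness is due to Zhang et al. (2020) and Chen et al. (2023). Later work on generalized smooth variational inequalities includes Choudhury and Loizou (2025), Greenberg and Loizou (2026), Chu et al. (2026) and Rudomanov et al. (2026). These analyses assume monotonicity or a lower bound on the inner product in (1).

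**Stochastic approximation with a stable flow.** Stability of the mean flow underlies Borkar and Meyn (2000), Borkar (2002), Vidyasagar (2023) and Lauand and Meyn (2024). These papers analyze a given recursion. Constants that are exponential in $\kappa\log C$ are familiar from Gronwall's inequality and from converse Lyapunov theorems (Khalil, 2002). We know of no earlier result that decides whether they are necessary for all algorithms.

Our constrained upper bound for the projection method follows this classical forward comparison. The unconstrained bound also runs the flow backward, an idea from the shadowing theorems of Hirsch (1994) and Benaïm (1996).

**Lower bounds.** Exponential query bounds are known for general fixed-point and min-max problems (Hirsch et al., 1989; Bernasconi et al., 2026), where the dynamics are not promised to converge. We borrow the random masking of a coordinate from Arjevani et al. (2023). Our planar example conjugates a simple flow by a strongly distorting map, in the spirit of Anosov and Katok (1970).

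**Contributions.** Let $\Gamma$ be the leading constant in the minimax sample complexity $\Gamma\sigma^2/(\mu^2\varepsilon^2)$, defined in (4) below. We assume $\alpha$-symmetry with any $\alpha\in(0,1]$, condition (2), and bounded variance.

- We determine $\Gamma$ in unrestricted dimension up to a factor $O(\kappa(1+\kappa\log C))$. It is $C^\kappa$ without constraints, and constraints can square it. So a dimension-free constant that is polynomial in $\kappa$ is possible exactly when $\log C=O(\kappa^{-1}\log\kappa)$. In this sense (1) can barely be relaxed.
- We show that in fixed dimension the exponent $\kappa$ drops to order $\sqrt\kappa$. The reason is a perturbation bound that applies when two nearby operators are *both* exponentially stable.
- We show that order $\sqrt\kappa$ is optimal for every fixed $C>1$, already in the plane and with additive Gaussian noise. On the real line, $\Gamma$ is bounded independently of $\kappa$.
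- We show that the clipped projection and Korpelevich methods pay at least order $C^\kappa$ in every dimension.

| Feasible set | Lower bound on $\Gamma$ | Upper bound on $\Gamma$ |
|---|---|---|
| $\mathbb R$ | – | $K\log^2(3C)$ (Prop. 4.3) |
| $\mathbb R^m$, $m\ge2$ | $e^{c_C\sqrt\kappa}$ (Thm 4.4) | $(2C)^{40m\sqrt\kappa}$ (Thm 4.2) |
| $\mathbb R^m$, $m$ large | $C^\kappa/400$ (Thm 3.3) | $K\kappa(1+\kappa\log C)C^\kappa$ (Thm 3.2) |
| Worst convex $U$, $m$ large | $C^{2\kappa}/400$ (Thm 3.3) | $K\kappa(1+\kappa\log C)C^{2\kappa}$ (Thm 3.2) |

*Table 1. The lower bounds require $C>1$ and sufficiently large $\kappa$. The constant $K$ is absolute, and $c_C>0$ depends only on $C$.*

Section 2 sets up the problem. Section 3 gives the dimension-free results, Section 4 treats fixed dimension, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

We assume that $0\in U$ and use it as the initial point. We write $P_U$ for the projection onto $U$, $N_U(u)$ for the normal cone, and
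$$W(v,r)=\{u\in U:\|u-v\|\le r\}.$$
The letter $K$ without a subscript denotes absolute constants.

**Assumption 2.1.** The operator $F:U\to\mathbb R^m$ is $\alpha$-symmetric for some $\alpha\in(0,1]$. That is, for all $u,v\in U$,
$$\|F(u)-F(v)\|\le\Big(L_0+L_1\max_{w\in[u,v]}\|F(w)\|^\alpha\Big)\|u-v\|.$$
At the solution, $\|F(u^*)\|\le G$ and $L_0+L_1\|F(u^*)\|^\alpha\le L$.

If $U=\mathbb R^m$, we may take $L=L_0$. A *trajectory* of $F$ is an absolutely continuous solution of
$$\dot x\in-F(x)-N_U(x).$$
For locally Lipschitz $F$, trajectories exist locally and are unique (Brezis, 1973). The constant trajectories are the solutions of the variational inequality.

**Assumption 2.2.** There are $u^*\in U$, $C\ge1$ and $\mu\in(0,L]$ such that every trajectory satisfies (2).

In particular, $u^*$ is the only solution. Differentiating $\|x(t)-u^*\|^2$ shows that (1) implies Assumption 2.2 with $C=1$, for every $U$. We put $\kappa=L/\mu$.

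**Assumption 2.3.** A query at $u\in U$ returns $\Phi(u,\xi)$ with a fresh independent sample $\xi$. For some $\sigma>0$,
$$\mathbb E[\Phi(u,\xi)]=F(u),\qquad\mathbb E\|\Phi(u,\xi)-F(u)\|^2\le\sigma^2 .$$

Generalized smoothness enters our proofs only through the next lemma.

**Lemma 2.4.** Under Assumption 2.1, $F$ is $L(D)$-Lipschitz and bounded by $M(D)$ on $W(u^*,D)$. The functions $L(\cdot)$ and $M(\cdot)$ depend only on $L,L_1,\alpha,G$, and $L(D)\downarrow L$ as $D\downarrow0$.

The stochastic projection method is
$$u_{k+1}=P_U\big(u_k-\gamma_k\Phi(u_k,\xi_k)\big). \tag{3}$$
We compare it with all randomized algorithms that know $U$ and the parameters $L,L_1,\alpha,G,C,\mu,\sigma,R$.

Consider all problems that satisfy Assumptions 2.1–2.3 and $\|u^*\|\le R$. Let $\mathcal N_U(\varepsilon)$ be the least number of queries with which some algorithm returns, on each such problem, a point $\hat u$ with $\mathbb P(\|\hat u-u^*\|\le\varepsilon)\ge3/4$. Define
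$$\Gamma(U)=\limsup_{\varepsilon\to0}\ \frac{\mu^2\varepsilon^2}{\sigma^2}\,\mathcal N_U(\varepsilon). \tag{4}$$
As usual for minimax bounds, the worst problem may depend on $\varepsilon$. The bounds on $\Gamma$ also describe convergence in expectation.

**Proposition 2.5.** Replacing the success criterion by $\mathbb E\|\hat u-u^*\|^2\le\varepsilon^2$ changes $\Gamma(U)$ by at most an absolute constant factor.

Lemma 2.4 and Proposition 2.5 are proved in Appendix A.

## 3 Stochastic Projection Method and Dimension-Free Bounds

Put $s=1$ if $U=\mathbb R^m$, and $s=2$ otherwise.

### 3.1 Convergence rate

Condition (2) guarantees no progress before time $\mu^{-1}\log C$. We therefore compare the iterates with a trajectory over a slightly longer block of time.

With constraints, we use the trajectory through the first iterate. Without constraints the flow is reversible, and we use the trajectory through the *middle* iterate. Errors are then amplified over only half of the block.

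**Lemma 3.1.** Let Assumptions 2.1–2.3 hold, let $\|u_0-u^*\|\le r$, and put $D=3Cr$. Suppose $F$ is $\Lambda$-Lipschitz and bounded by $M$ on $W(u^*,D)$, where $\Lambda\ge\mu$. Put $T=\mu^{-1}\log C+\Lambda^{-1}$. Run an even number $n\ge\Lambda T$ of steps of (3) with stepsize $\gamma=T/n$.

Then there is a random variable $Z\ge0$ with
$$\mathbb E Z\le20\,e^{s\Lambda T/2}\Big(\sigma\sqrt{\gamma/\Lambda}+\gamma M+\sqrt{\gamma(T\Lambda^2D^2+MD)}\Big) \tag{5}$$
such that, on the event $Z\le r$,
$$\|u_n-u^*\|\le e^{-\mu/\Lambda}\|u_0-u^*\|+2Z .$$

Chaining such blocks gives the rate.

**Theorem 3.2.** For every closed convex $U$,
$$\Gamma(U)\le K\kappa(1+\kappa\log C)\,C^{s\kappa}.$$
This bound is attained by the last iterate of (3). The stepsizes are deterministic and depend only on $\varepsilon$, $s$ and the known parameters, not on the dimension.

The proofs are in Appendices B.1 and B.2. The parameters $L_1,\alpha,G,R$ affect only terms of lower order in $1/\varepsilon$. Those terms can be very large.

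### 3.2 Lower bound

Both exponents in Theorem 3.2 are optimal among all algorithms.

**Theorem 3.3.** Let $C>1$ and $\kappa\ge4$. There is $m_0=m_0(C,\kappa)$ such that, for $m\ge m_0$, $U\in\{\mathbb R^m,\mathbb R^m_+\}$ and $\varepsilon\le R/2$,
$$\mathcal N_U(\varepsilon)\ge\frac{C^{s\kappa}}{400}\,\frac{\sigma^2}{\mu^2\varepsilon^2}. \tag{6}$$
This holds already for $L$-Lipschitz operators with $F(u^*)=0$.

The hard operator has a bottleneck at the initial point, where the speed $\delta$ is tiny and points in a hidden direction. Detecting that direction takes about $\delta^{-2}$ samples. A trajectory, in contrast, needs time only about $L^{-1}\log(1/\delta)$ to enter the bottleneck and the same time to leave it. On the orthant the entering half is absent, so the same time budget allows $\delta$ to be squared.

For the usual iterative methods, high dimension is not needed.

**Proposition 3.4.** Let $C>1$, $\kappa\ge4$, $\varepsilon\le R/2$ and $U\in\{\mathbb R^m,\mathbb R_+^m\}$, with any $m\ge1$. Consider an algorithm that queries and outputs only the initial point as long as all answers have been zero. To succeed on the whole class, it needs at least the number of queries in (6).

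This covers the clipped projection and Korpelevich methods of Vankov et al. (2025), with any stepsizes and any averaging of the iterates. Both results are proved in Appendix B.3.

## 4 Search Method in Fixed Dimension

### 4.1 Convergence rate

Method (3) has to follow the flow despite the noise. An estimator has an easier task, since it only has to distinguish $F$ from other *stable* operators. The next lemma measures the difference.

**Lemma 4.1.** Let $F$ and $F'$ be locally Lipschitz and satisfy (2) on $U$ with the same $C$ and $\mu$. Let $a$ and $a'$ be their solutions, and put $d=\|a-a'\|$. Suppose that on $W(a,2C^2d)$ the operator $F$ is $\Lambda$-Lipschitz and $\|F-F'\|\le\Delta$. Then
$$d\le2\,(2C)^{2\sqrt{\Lambda/\mu}}\,\frac{\Delta}{\Lambda}.$$

The proof restarts Gronwall's inequality $n$ times. Each restart costs a factor of order $C$, while the amplification within one piece falls to $(2C)^{\Lambda/(\mu n)}$. The two effects balance at $n\approx\sqrt{\Lambda/\mu}$.

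Our search method estimates $F$ on a fine net around the current point. It selects any stable operator that fits the estimates, moves to the solution of that operator, and halves the search radius.

**Theorem 4.2.** For every closed convex $U\subseteq\mathbb R^m$, we have $\Gamma(U)\le(2C)^{40m\sqrt\kappa}$.

This is a bound on samples, not on computation. On the line, bisection does much better.

**Proposition 4.3.** $\Gamma(\mathbb R)\le K\log^2(3C)$.

The proofs are in Appendices C.1–C.3.

### 4.2 Lower bound

From dimension two on, the square root in Theorem 4.2 cannot be improved.

**Theorem 4.4.** For every $C>1$ there are $c_C>0$ and $\kappa_C$ such that, for $\kappa\ge\kappa_C$, $m\ge2$ and $\varepsilon\le R/2$,
$$\mathcal N_{\mathbb R^m}(\varepsilon)\ge e^{c_C\sqrt\kappa}\,\frac{\sigma^2}{\mu^2\varepsilon^2}.$$
This holds already for $L$-Lipschitz operators and additive Gaussian noise.

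Together with Theorem 4.2, this gives
$$\log\Gamma(\mathbb R^m)=\Theta(\sqrt\kappa)\qquad\text{as }\kappa\to\infty,\text{ for fixed }m\ge2\text{ and }C>1 .$$

The construction in Appendix C.4 starts from a horizontal shear. At every height it places small cells that squeeze the streamlines by a factor $e^{-P}$ and then release them. A perturbation of size $e^{-P}$ inside the cells can steer every trajectory to any prescribed point of the horizontal axis. A trajectory crosses $O(P)$ scales and spends time $O(P)$ at each, so $\kappa$ is of order $P^2$.

## 5 Conclusion

Replacing quadratic quasi sharpness by exponential stability preserves the $\varepsilon^{-2}$ sample complexity for all $\alpha\in(0,1]$, but it changes the constant drastically. In unrestricted dimension, the stochastic projection method has the optimal exponential dependence on $\kappa$, with or without constraints. In fixed dimension $m\ge2$ the optimal exponent is of order $\sqrt\kappa$, and the standard methods miss it.

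Three gaps remain. Theorems 4.2 and 4.4 do not match in their dependence on $m$ and $C$. The dimension used in Theorem 3.3 is exponential in $\kappa$, so the transition between the two regimes is not located. Finally, we have no efficient implementation of the search method.

## A Technical Lemmas

### A.1 Proof of Lemma 2.4

Proposition 1 of Chen et al. (2023) states that a $1$-symmetric operator with constants $L_0',L_1$ satisfies
$$\|F(u)-F(v)\|\le(L_0'+L_1\|F(v)\|)\,e^{L_1\|u-v\|}\,\|u-v\|.$$
Since $t^\alpha\le1+t$, it applies with $L_0'=L_0+L_1$. Hence, on $W(u^*,D)$,
$$\|F(u)-F(u^*)\|\le\omega(D):=(L+L_1+L_1G)De^{L_1D}.$$
This set is convex, and $t\mapsto t^\alpha$ is subadditive. So Assumption 2.1 gives the claim with $L(D)=L+L_1\omega(D)^\alpha$ and $M(D)=G+\omega(D)$. ∎

### A.2 Proof of Proposition 2.5

Markov's inequality turns a mean-square guarantee into a guarantee in probability. For the converse we use the confidence boosting of Nemirovski and Yudin (1983).

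Put $r_j=3\cdot2^j\varepsilon$, and let $J$ be the first index with $r_J\ge R$. For each $0\le j<J$, make $K(j+1)$ independent runs at accuracy $2^j\varepsilon$. Select an output $w_j$ that lies within $2^{j+1}\varepsilon$ of more than half of these outputs, or any output if there is none. By Hoeffding's inequality, $\|w_j-u^*\|\le r_j$ except with probability $8^{-j}$.

Set $v_J=0$, and let $v_j$ be the projection of $w_j$ onto $W(v_{j+1},r_{j+1})$. Suppose all levels from $j$ upward succeed. Then $\|v_j-u^*\|\le r_j$ by induction, and $\|v_0-v_j\|\le2r_j$. Therefore
$$\mathbb E\|v_0-u^*\|^2\le9r_0^2+9\sum_{j\ge0}8^{-j}r_{j+1}^2\le K\varepsilon^2 .$$
The number of queries is $K\sum_{j<J}(j+1)\mathcal N_U(2^j\varepsilon)\le K(\Gamma(U)+o(1))\sigma^2/(\mu^2\varepsilon^2)$. ∎

## B Dimension-Free Analysis

### B.1 Proof of Lemma 3.1

Let $W=W(u^*,D)$ and $\tilde F=F\circ P_W$. This operator is globally $\Lambda$-Lipschitz, with $\|\tilde F\|\le M$ and $\|\tilde F-F(u^*)\|\le\Lambda D$. Define $\tilde u_0=u_0$ and
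$$\tilde u_{k+1}=P_U\big(\tilde u_k-\gamma\tilde F(\tilde u_k)-\gamma e_k\big),\qquad e_k=\Phi(\tilde u_k,\xi_k)-F(\tilde u_k).$$
Below we construct a trajectory $x$ of $\tilde F$ on $[0,T]$ such that $Z=\max_{k\le n}\|\tilde u_k-x(k\gamma)\|$ satisfies (5).

This suffices. If $Z\le r$, then $\|x(0)-u^*\|\le2r$. The trajectory of $F$ from $x(0)$ stays in $W(u^*,2Cr)$, so it equals $x$ by uniqueness. All $\tilde u_k$ then lie in $W$, and hence $u_k=\tilde u_k$. Since $Ce^{-\mu T}=e^{-\mu/\Lambda}$, we obtain
$$\|u_n-u^*\|\le e^{-\mu/\Lambda}(\|u_0-u^*\|+Z)+Z.$$

**Case $U=\mathbb R^m$.** Let $u(t)$ be the linear interpolation with $u(k\gamma)=\tilde u_k$. Let $x$ solve $\dot x=-\tilde F(x)$ with $x(T/2)=u(T/2)$. Put $e(t)=e_{\lfloor t/\gamma\rfloor}$ and $S(t)=\int_{T/2}^te$. Then
$$\|u(t)-x(t)\|\le\|S(t)\|+\Lambda\Big|\int_{T/2}^t\big(\|u-x\|+\gamma M+\gamma\|e\|\big)\Big| .$$
Fix one side of $T/2$. Let $f(\tau)$ be the expected maximum of $\|u-x\|$ over the interval of length $\tau$ adjacent to $T/2$ on that side.

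Enlarge this interval to grid points and apply Doob's inequality from its left endpoint. The expected maximum of $\|S\|$ on it is at most $4\sigma\sqrt{\gamma(\tau+\gamma)}$. Put $\beta=\sigma\sqrt{\gamma/\Lambda}+\gamma M$. As $\gamma\Lambda\le1$, we get
$$f(\tau)\le5\beta(1+\Lambda\tau)+\Lambda\int_0^\tau f .$$
Gronwall's inequality gives $f(T/2)\le10\beta e^{\Lambda T/2}$. Adding the two sides proves (5).

**Case of general $U$.** Let $x$ start at $u_0$. Define the noiseless iterates by $v_0=u_0$ and $v_{k+1}=P_U(v_k-\gamma\tilde F(v_k))$.

The conditional mean of $\|\tilde u_{k+1}-v_{k+1}\|^2$ is at most $(1+\gamma\Lambda)^2\|\tilde u_k-v_k\|^2+\gamma^2\sigma^2$. Hence
$$Y_k=(1+\gamma\Lambda)^{-2k}\Big(\|\tilde u_k-v_k\|^2+\frac{\gamma\sigma^2}{2\Lambda}\Big)$$
is a nonnegative supermartingale. The maximal inequality $\mathbb P(\max_kY_k\ge y)\le Y_0/y$ gives $\mathbb E\max_k\sqrt{Y_k}\le2\sqrt{Y_0}$. Thus
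$$\mathbb E\max_{k\le n}\|\tilde u_k-v_k\|\le e^{\Lambda T}\sigma\sqrt{2\gamma/\Lambda}. \tag{7}$$

Let $v(t)$ interpolate the $v_k$ linearly. Its slope on step $k$ is $w_k=-\tilde F(v_k)-q_k$, where $q_k\in N_U(v_{k+1})$ and $\|w_k\|\le M$. Moreover,
$$0\le\langle w_k,q_k\rangle=-\|w_k\|^2-\langle w_k,\tilde F(v_k)\rangle\le\tfrac14\Lambda^2D^2-\langle w_k,F(u^*)\rangle .$$
The last term telescopes, and $\langle F(u^*),v_n-u^*\rangle\ge0$. Therefore
$$2\gamma^2\sum_{k<n}\langle w_k,q_k\rangle\le a^2:=\gamma(T\Lambda^2D^2+MD).$$
The normal cone inequalities at $x(t)$ and at $v_{k+1}$ give, during step $k$,
$$\tfrac12\tfrac{d}{dt}\|v-x\|^2\le\Lambda\|v-x\|\big(\|v-x\|+\gamma M\big)+\gamma\langle w_k,q_k\rangle .$$
Integrating and applying Gronwall's inequality yields $\|v(t)-x(t)\|\le(a+\gamma M)e^{\Lambda t}$. Together with (7), this proves (5). ∎

### B.2 Proof of Theorem 3.2

Suppose the method starts within distance $r_0>\varepsilon$ of $u^*$. Put
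$$\Lambda=L(6Cr_0),\qquad M=M(6Cr_0),\qquad q=e^{-\mu/\Lambda},\qquad r_j=r_0q^j .$$
Let $J$ be the first index with $2r_J\le\varepsilon$.

For each $j<J$, run a block from Lemma 3.1 with $r=2r_j$. Choose its length $n_j$ as the least admissible integer that makes the right side of (5) at most
$$\frac{\mu}{240\Lambda}\sqrt{\varepsilon r_j}.$$
Let $d_j$ be the distance to $u^*$ at the start of block $j$. If $d_j\le2r_j$, let $Z_j$ be the variable from the lemma, applied conditionally on the past. Otherwise put $Z_j=0$.

We have $r_j>\varepsilon/2$ for $j<J$, and $1-\sqrt q\ge\mu/(3\Lambda)$. Hence $\mathbb E\sum_jZ_j/r_j\le1/48$. With probability at least $7/8$, the sum is at most $1/6$. On this event, induction on $j$ gives
$$\frac{d_{j+1}}{r_{j+1}}\le\frac{d_j}{r_j}+\frac{6Z_j}{r_j}\le1+6\sum_{i\le j}\frac{Z_i}{r_i}\le2 .$$
In particular $d_J\le\varepsilon$.

From (5),
$$n_j\le K\,\Lambda T\,e^{s\Lambda T}\frac{\sigma^2}{\mu^2\varepsilon r_j}+O(\varepsilon^{-1}),$$
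where the implied constant does not depend on $j$, $\varepsilon$ or $m$. Also $\sum_{j<J}r_j^{-1}\le4\Lambda/(\mu\varepsilon)$ and $J=O(\log(1/\varepsilon))$. So the total number of queries is at most
$$K\frac\Lambda\mu\Big(1+\frac\Lambda\mu\log C\Big)C^{s\Lambda/\mu}\frac{\sigma^2}{\mu^2\varepsilon^2}+O\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\Big).$$

Apply this procedure twice. The first run goes from radius $R$ to a fixed small radius $\rho$, at a cost independent of $\varepsilon$. The second goes from $\rho$ to $\varepsilon$, with $\Lambda=L(6C\rho)$. The two runs jointly succeed with probability at least $3/4$. Let $\varepsilon\to0$ and then $\rho\to0$. ∎

### B.3 Proofs of Theorem 3.3 and Proposition 3.4

Choose $L'\in(L/2,L)$ and $C'\in(1,C)$ such that $\kappa'=L'/\mu$ satisfies $C'^{\,s\kappa'}\ge\frac{384}{400}C^{s\kappa}$. Choose $B$ with $1+1/B\le\min\{L/L',\,C/C'\}$. Put
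$$\lambda=1/\kappa'\le1/2,\qquad\delta=4\lambda\,C'^{\,-s\kappa'/2},\qquad\chi(t)=\min\{1,(2-t)_+\}.$$
Let $\mathbf e_i$ be the $i$th coordinate vector, and let $u_{-i}$ be $u$ with coordinate $u_i$ removed. Define
$$h_i(u)=\min\{1,\ \delta+2(u_i)_+\}\,\chi(\|u_{-i}\|/B),\qquad F_i(u)=u-h_i(u)\mathbf e_i .$$

**Lipschitz constant.** Almost everywhere, the Jacobian of $F_i$ is a diagonal matrix with entries in $[-1,1]$, plus a single row of norm at most $1/B$. So $F_i$ is $(1+1/B)$-Lipschitz. It vanishes at $\mathbf e_i$, and its unconstrained flow preserves the orthant.

**Stability.** Along a trajectory write $a=u_i$ and $y=u_{-i}$, so that $y(t)=e^{-t}y(0)$. Once $\|y\|\le B$, we have
$$\dot a=f(a):=\min\{|a|+\delta,\ 1-a\}.$$
If $a\ge1$, then $a-1$ decays at rate $1$. If $a<1$, the increase of $\log(1-a)+\lambda t$ over a time interval equals
$$\int\Big(\frac{\lambda}{f(a)}-\frac1{1-a}\Big)da,$$
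taken over the values that $a$ traverses.

The integrand is positive only where $|a|+\delta<\lambda(1-a)$. This forces $\delta<\lambda$ and $|a|<2\lambda$. On the orthant only $a\ge0$ occurs. So the integral is either nonpositive or at most
$$\frac{2\lambda}{s}\log\Big(1+\frac{2\lambda}{\delta}\Big)\le\frac{2\lambda}{s}\log\frac{4\lambda}{\delta}=\log C' .$$

While $\|y(t)\|\ge B$, the bound $|h_i-1|\le1$ gives
$$|a(t)-1|\le e^{-t}|a(0)-1|+1\le e^{-t}\big(|a(0)-1|+\|y(0)\|/B\big).$$
Combining the two phases, for all $t\ge0$,
$$|a(t)-1|\le C'e^{-\lambda t}\big(|a(0)-1|+\|y(0)\|/B\big).$$
Hence $F_i$ satisfies (2) with rate $\lambda$ and constant $C'(1+1/B)\le C$.

The rescaled operator $2\varepsilon L'F_i(u/(2\varepsilon))$ therefore belongs to our class. Solving it to accuracy $\varepsilon$ is the same as locating $\mathbf e_i$ to accuracy $1/2$ from an oracle for $F_i$ with noise level $\sigma'=\sigma/(2\varepsilon L')$.

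**Oracle.** Let $\xi$ be uniform on $(0,1)$, and put $\pi_i=\min\{1,h_i^2/\sigma'^2\}$. Define
$$\Phi_i(u,\xi)=u-\frac{h_i(u)}{\pi_i(u)}\mathbf 1\{\xi\le\pi_i(u)\}\,\mathbf e_i,$$
where the last term is zero if $h_i(u)=0$. This oracle is unbiased and has variance at most $\sigma'^2$.

Take $m\ge\max\{4,(1+32B^2)/\delta^2\}$. If $h_j(u)\ne0$ for some $j$, then $\|u_{-j}\|\le2B$. So every $u$ satisfies
$$\sum_ih_i(u)^2\le1+2m\delta^2+32B^2\le3m\delta^2 . \tag{8}$$

Choose $i$ uniformly at random. Compare an $N$-query algorithm with its null run, which uses the same internal randomness but receives the answer $u$ to each query $u$. The null run is independent of $i$ and of the samples. By (8), the two runs differ with probability at most $3N\delta^2/\sigma'^2$.

The null output is within $1/2$ of at most one coordinate vector. So the success probability is at most $1/m+3N\delta^2/\sigma'^2$. For this to reach $3/4$ we need
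$$N\ge\frac{\sigma'^2}{6\delta^2}=\frac{C'^{\,s\kappa'}\sigma^2}{384\,\mu^2\varepsilon^2},$$
which proves Theorem 3.3.

For Proposition 3.4, take $i=1$ and any $m$. A query at $0$ returns a nonzero answer with probability at most $\delta^2/\sigma'^2$. If no such answer occurs, the output is $0$ and the algorithm fails. Hence $N\ge3\sigma'^2/(4\delta^2)$, which implies (6). ∎

## C Fixed-Dimension Analysis

### C.1 Proof of Lemma 4.1

Let $x$ be the trajectory of $F'$ from $a$, and put $T=\mu^{-1}\log(2C)$. Stability of $F'$ gives $\|x(t)-a\|\le2Cd$ for all $t$, and $\|x(T)-a\|\ge d/2$.

Put $n=\lceil\sqrt{\Lambda/\mu}\rceil$ and $r_j=\|x(jT/n)-a\|$. At time $jT/n$, start a trajectory $\bar x$ of $F$ from $x(jT/n)$. It stays within $Cr_j\le2C^2d$ of $a$. Monotonicity of the normal cone gives
$$\tfrac d{dt}\|x-\bar x\|\le\Lambda\|x-\bar x\|+\Delta .$$
Consequently,
$$r_{j+1}\le Cr_j+\frac\Delta\Lambda e^{\Lambda T/n}\le Cr_j+\frac\Delta\Lambda(2C)^{\sqrt{\Lambda/\mu}} .$$
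We have $r_0=0$ and $1+C+\dots+C^{n-1}\le(2C)^{n-1}\le(2C)^{\sqrt{\Lambda/\mu}}$. So $d/2\le r_n\le(2C)^{2\sqrt{\Lambda/\mu}}\Delta/\Lambda$. ∎

### C.2 Proof of Theorem 4.2

A stage starts from $v\in U$ with $\|v-u^*\|\le r$. Call an operator a *candidate* if it satisfies Assumptions 2.1 and 2.2 with the known parameters and its solution lies in $W(v,r)$. The true operator is a candidate. Every candidate is $\Lambda$-Lipschitz on $W=W(v,5C^2r)$, with $\Lambda=L(6C^2r)$. Put
$$H=(2C)^{2\sqrt{\Lambda/\mu}},\qquad\Delta=\frac{\Lambda r}{4H},\qquad\rho=\frac{\varepsilon}{8r}.$$

Take an $r/(16H)$-net of $W$ with at most $Q=(1+160C^2H)^m$ points. At each net point, average $\lceil64Q\sigma^2/(\rho\Delta^2)\rceil$ answers. By Chebyshev's inequality, all averages are within $\Delta/8$ of $F$ with probability at least $1-\rho$.

Fix a countable list of candidates whose restrictions to the net are dense among all such restrictions. Select the first candidate $F'$ that is within $\Delta/4$ of all the averages, and move to its solution. If there is none, keep $v$.

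On the event above such an $F'$ exists, and on $W$ we have
$$\|F-F'\|\le3\Delta/8+\Delta/2\le\Delta.$$
The two solutions are at distance $d\le2r$, so $W(u^*,2C^2d)\subseteq W$. Lemma 4.1 gives $d\le2H\Delta/\Lambda=r/2$.

Run these stages for all radii $r=2^{-j}R>\varepsilon$. The failure probabilities sum to at most $1/4$. A stage uses at most
$$Q+2^{13}Q^2H^2\frac{\sigma^2}{\Lambda^2\varepsilon r}$$
queries, and $\sum1/r\le2/\varepsilon$. The stages above any fixed radius cost $O(1/\varepsilon)$ in total, and $\Lambda\to L$ as $r\to0$. Hence $\Gamma(U)\le2^{14}Q^2H^2$, evaluated at $\Lambda=L$.

Finally $H\ge4C^2\ge4$, so $Q\le H^{5m}$ and $\Gamma(U)\le H^{10m+9}\le(2C)^{40m\sqrt\kappa}$. ∎

### C.3 Proof of Proposition 4.3

Suppose $u^*\in[v-r,v+r]$, and let $I=[v-r/4,v+r/4]$. If $u^*\ge v+r/2$, then $F<0$ on $I$. Crossing $I$ reduces the distance to $u^*$ by a factor of at most $3$. So (2) bounds the crossing time:
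$$\int_I\frac{du}{|F(u)|}\le\frac{\log(3C)}{\mu}.$$
By the Cauchy–Schwarz inequality, the mean of $F$ on $I$ is at most $-\mu r/(2\log(3C))$. The opposite sign holds if $u^*\le v-r/2$.

Average the answers at independent uniform points of $I$. Each has variance at most $\sigma^2+O(r^2)$. Discard the right quarter of $[v-r,v+r]$ if the average is nonnegative, and the left quarter otherwise. By Chebyshev's inequality,
$$\Big\lceil 64\log^2(3C)\,\frac{\sigma^2+O(r^2)}{\mu^2\varepsilon r}\Big\rceil$$
queries make the probability of discarding $u^*$ at most $\varepsilon/(16r)$. Summing costs and failure probabilities over $r=(3/4)^jR>\varepsilon$ proves the claim. ∎

### C.4 Proof of Theorem 4.4

Choose $c\in(0,1/20]$ with $(1+3c)^2\le C$, and put
$$\eta=\tfrac15\log(1+c),\qquad\theta=c\eta/24 .$$
Let $P\ge1$ be large enough that $\delta=e^{-P}\le c$. In this proof, the constants $K_0,K_1,\dots$ and those implied by $O(\cdot)$ depend only on $C$.

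**Step 1: the cells.** Write points of the plane as $(x,z)$. For $z\ne0$ let $y=\eta^{-1}\log|z|$. For $i\in\mathbb Z$ put
$$p_i=\theta\,2^{\lfloor\eta i/\log2\rfloor}\in\big(\tfrac12\theta e^{\eta i},\ \theta e^{\eta i}\big].$$
Let $I_i=(\frac13,\frac12)+\mathbb Z$ for even $i$, and $I_i=(\frac12,\frac23)+\mathbb Z$ for odd $i$. Define
$$Q_i=\{(x,z):\ z\ne0,\ |y-i|<1,\ x/p_i\in I_i\}.$$

These sets are disjoint. Only consecutive indices need checking, and $p_{i+1}\in\{p_i,2p_i\}$. If $p_{i+1}=p_i$, then $I_i$ and $I_{i+1}$ are disjoint. If $p_{i+1}=2p_i$, we use that $t\in(\frac13,\frac23)+\mathbb Z$ implies $2t\notin(\frac13,\frac23)+\mathbb Z$.

Fix the following smooth functions, independently of $P$:

- $A_i$ is $1$-periodic, takes values in $[0,1]$, has support in $I_i$, and equals $1$ on some interval.
- $B_i\ge0$ is $1$-periodic, has mean $1$, and has support in $\{A_i=1\}$. Both $A_i$ and $B_i$ depend only on the parity of $i$.
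- $\phi$ has support in $(-1,1)$, and $\phi(v)=v$ for $|v|\le3/4$.
- $\psi$ takes values in $[0,1]$, has support in $(-\frac34,\frac34)$, and equals $1$ on $[-\frac23,\frac23]$.

**Step 2: the vector fields.** For $b\in\mathbb R$ put $X=x-b$. For $z\neq 0$, let $g$ be $-4cX/z-3$ clipped to $[-1,1]$. Define the field $V_b$ by
$$
\begin{aligned}
\dot x&=z/P,\\
\dot z&=\eta z\sum_i\frac1{p_i}\Big[-zA_i'\Big(\frac x{p_i}\Big)\phi(y-i)+\frac{|z|}{P}\,g\,B_i\Big(\frac x{p_i}\Big)\,\delta\,\psi\Big(\frac{y-i}{\delta}\Big)\Big]+w,\\
w&=-\operatorname{sign}(X)\,(\delta|X|-|z|)_+ .
\end{aligned} \tag{9}
$$
On the axis $z=0$ we set $\dot z=w=-\delta X$. The point $(b,0)$ is an equilibrium.

The $i$th summand vanishes outside $Q_i$, and $|z|$ is comparable to $p_i$ on $Q_i$. Each of its two terms is $z^2/p_i$ times bounded factors whose gradients are $O(1/|z|)$. For the factor $g$, this holds because $|X/z|\le1/c$ wherever $g$ is not locally constant. Hence
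$$|\dot z-w|\le K_1|z|, \tag{10}$$
and $V_b$ is $K_0$-Lipschitz on each open half-plane. By continuity it is $K_0$-Lipschitz on $\mathbb R^2$.

The parameter $b$ enters only through $g$ and $w$. These are Lipschitz in $b$ with constants $4c/|z|$ and $\delta$. Therefore
$$\sup_{\mathbb R^2}\|V_b-V_{b'}\|\le K_2\,\delta\,|b-b'| . \tag{11}$$

**Step 3: undoing the squeezing.** Let $\Xi_t$ be the flow of $\dot v=\phi(v)$. Define
$$\hat y=i+\Xi_{PA_i(x/p_i)}(y-i)\quad\text{on }Q_i,$$
and $\hat y=y$ at all other points off the axis. This function is smooth off the axis, with $\partial_y\hat y>0$ and $|\hat y-y|\le2$.

Differentiate $\hat y$ along (9). By the identity $\partial_v\Xi_t(v)\,\phi(v)=\phi(\Xi_t(v))$, the contribution of $\dot x$ cancels the term containing $A_i'$.

Where $B_i>0$ we have $A_i=1$. At such points $\hat y-i=(y-i)/\delta$ if $|y-i|\le3\delta/4$, and $|\hat y-i|>3/4$ otherwise. Thus
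$$\frac{d\hat y}{dt}=g\,\frac{|z|}{P}\sum_i\frac1{p_i}B_i\Big(\frac x{p_i}\Big)\psi(\hat y-i)+\frac{w}{\eta z}\,\partial_y\hat y . \tag{12}$$
The small factor $\delta$ has disappeared from the steering term.

**Step 4: vertical motion.** Define the sectors
$$S=\{Xz\le0,\ |z|\le2c|X|\},\qquad S_0=\{Xz<0,\ |z|\le c|X|\}.$$
Outside $S$ we have $z\ne0$, $g=-1$ and $w/z\le0$, so $\hat y$ is nonincreasing. In $S_0$ we have $g=1$ and $w/z\ge0$, so $\hat y$ is nondecreasing.

In either region, $\hat y$ changes by at least $1/6$ during any time interval of length $2\theta P$. Suppose not, and let $i$ be an integer nearest to its initial value. Then $|\hat y-i|\le2/3$ throughout, so
$$\psi(\hat y-i)=1\qquad\text{and}\qquad|z|\ge e^{\eta(i-3)}\ge\frac{p_i}{2\theta}.$$
Hence $x$ moves monotonically through at least one period $p_i$. By (12), $\hat y$ changes by at least $1$, a contradiction.

Put $\nu=\eta/(12\theta P)=2/(cP)$. We now convert from $\hat y$ to $z$, using $|\hat y-y|\le2$ and $e^{5\eta}=1+c$. On a time interval from $t_0$ to $t$ spent outside $S$,
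$$|z(t)|\le(1+c)|z(t_0)|e^{-\nu(t-t_0)},\qquad|X(t)-X(t_0)|\le c|z(t_0)| . \tag{13}$$
The second bound follows by integrating $\dot x=z/P$. On an interval spent in $S_0$,
$$|z(t)|\ge(1+c)^{-1}|z(t_0)|e^{\nu(t-t_0)} . \tag{14}$$

**Step 5: overshoot.** Let $d(t)$ be the distance to $(b,0)$, and suppose $d_0=d(0)>0$. By uniqueness, $d$ never vanishes. Let $t_1$ be the first time in $S$. Until $t_1$, (13) gives $d(t)\le(1+2c)d_0$.

On the axis the field points into $S$. So an excursion out of $S$ must start at a point with $z=-2cX$. By (13), $X$ and $z$ keep their signs during the excursion, and
$$\frac{|z|}{|X|}\le\frac{2c(1+c)}{1-2c^2}\le3c .$$
Thus after $t_1$ we always have $Xz\le0$ and $|z|\le3c|X|$, and $|X|$ is nonincreasing. It follows that
$$d(t)\le(1+2c)\sqrt{1+9c^2}\,d_0\le(1+3c)d_0\qquad\text{for all }t\ge0. \tag{15}$$

**Step 6: decay.** We claim that $d$ falls below $d_0/4$ within time $O(P^2)$. Consider the trajectory only as long as $d\ge d_0/4$, and put
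$$\zeta=\frac{\delta d_0}{10(K_1+1)}.$$
We have $|X|\ge d_0/5$ in the strip $|z|\le\zeta$, and also at all times after $t_1$. In the strip, (10) gives
$$-\operatorname{sign}(X)\,\dot z\ge\delta d_0/10 .$$
So the strip is crossed in time at most $2$, toward the side where $Xz<0$. Note also that $\nu^{-1}\log(2d_0/\zeta)=O(P^2)$. The trajectory now passes through three phases.

1. By (13), it reaches $S$ or the strip within time $O(P^2)$. Crossing the strip takes it into $S$. Hence $t_1=O(P^2)$.
2. At most two time units later, $|z|\ge\zeta$. After $t_1$, every point of the trajectory with $0<|z|\le cd_0/5$ lies in $S_0$. So by (14), $|z|\ge cd_0/5$ holds at some moment within a further time $O(P^2)$. From then on, (14) keeps $|z|\ge cd_0/10$.
3. Now $|X|$ decreases at speed at least $cd_0/(10P)$. As $|X|\le2d_0$, this lasts for time at most $20P/c$.

This proves the claim. With (15), it gives $d(T_0)\le d_0/(1+3c)$ for $T_0=K_3P^2$, uniformly in $b$ and in the initial point. Iterating,
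$$d(t)\le(1+3c)^{1-\lfloor t/T_0\rfloor}d_0\le C\,e^{-t/(K_4P^2)}\,d_0,\qquad K_4=\frac{K_3}{\log(1+3c)} .$$

**Step 7: testing.** Put
$$F_b=-\frac{L}{K_0}V_b,\qquad P=\sqrt{\frac{\kappa}{K_0K_4}} .$$
This value of $P$ is admissible when $\kappa$ is large. The operator $F_b$ is $L$-Lipschitz and satisfies (2) with constants $C$ and $\mu$.

Take $b=\pm2\varepsilon$ and add Gaussian noise with covariance $\frac{\sigma^2}{2}I_2$. By (11), at any query the two answer distributions have Kullback–Leibler divergence at most $K_5L^2\delta^2\varepsilon^2/\sigma^2$. By the chain rule, the divergence between the two transcripts of an $N$-query algorithm is at most $N$ times this.

The two solutions are $4\varepsilon$ apart. So success with probability $3/4$ on both problems forces the total variation distance between the transcripts to be at least $1/2$. Pinsker's inequality then gives
$$N\ge\frac{e^{2P}}{2K_5\kappa^2}\,\frac{\sigma^2}{\mu^2\varepsilon^2}\ge e^{P}\,\frac{\sigma^2}{\mu^2\varepsilon^2}$$
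for all sufficiently large $\kappa$. This proves the theorem for $m=2$, with $c_C=(K_0K_4)^{-1/2}$. For $m>2$, append noiseless coordinates on which the operator is multiplication by $\mu$. ∎
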